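\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{A Randomized Threshold Algorithm for Sensor Selection in Nearly Input-Sparsity Time}
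\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At one step of a Kalman filter with an $m$-dimensional state, $k$ out of $n$ scalar sensors with independent noises are to be chosen so as to reduce the mean-square error (MSE) as much as possible. The randomized greedy algorithm of Hashemi, Ghasemi, Vikalo and Topcu comes arbitrarily close to a fraction $1-e^{-1/c}$ of the optimal reduction, where $c$ is the curvature of the objective, using $\cO(nm^2)$ operations at fixed accuracy. We obtain the same guarantee, with high probability, using $\tO(\nnz(\bH)+m^{2.372})$ expected operations, where $\nnz(\bH)\le nm$ is the number of nonzero entries of the measurement matrix. This bound does not depend on $k$, on the curvature, or on any condition number, and it is optimal up to logarithmic factors for dense networks with $n\ge m^{1.372}$ and $k\le n/4$. We also approach the stronger factor $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio, using $\tO(\nnz(\bH)+m^2k^{0.686}+(k+m)m^{1.372})$ operations, up to logarithms of the signal-to-noise ratio (SNR). The latter cost becomes nearly linear in the input size if a square root of the prior covariance is given and the joint SNR of any $k$ sensors is below a known constant. All bounds are for exact arithmetic and are polynomial in the inverse accuracy.
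\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{ fusion} center that tracks a dynamical system can often afford to poll only a few of its sensors. It must then decide which ones to poll, and it must decide again at every time step. In a large network this decision can cost much more than the filtering that it serves, so the running time of a sensor selection method matters as much as the quality of its output.

Early methods used convex relaxation \cite{joshi} or greedy maximization of the submodular $\log\det$ criterion \cite{shamaiah,nemhauser}. The reduction in mean-square error (MSE) is not submodular. Greedy selection nevertheless attains a fraction $1-e^{-\gamma}$ of its optimum, where $\gamma$ is the submodularity ratio of Das and Kempe \cite{das}. Explicit guarantees of this kind for the MSE appear in \cite{bian,chamon,harshaw}, and matroid constraints are treated in \cite{thiery}. For general set functions, $1-e^{-\gamma}$ cannot be improved with polynomially many value queries \cite{harshaw}.

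To speed up greedy selection, Hashemi et al.\ \cite{source} adapted the sampling method of Mirzasoleiman et al.\ \cite{lazier}. Their main result \cite[Theorem 2]{source} selects $k$ out of $n$ sensors for an $m$-dimensional state in $\cO(nm^2\log(1/\epsilon))$ operations, with expected approximation factor $1-e^{-1/c}-\epsilon^\beta/c$. Here $c\ge1/\gamma$ is the element-wise curvature and $1\le\beta\le3/2$. Khanna et al.\ \cite{khanna} and Harshaw et al.\ \cite{harshaw} analyzed the same sampling method in terms of $\gamma$, and growing sample sizes were studied in \cite{psg}. Qian and Singer \cite{qian} gave a parallel method with a weaker factor. These works economize on the number of gain evaluations or of parallel rounds. They still evaluate on the order of $n$ or more marginal gains, and each evaluation involves an $m\times m$ covariance matrix. The measurement matrix $\bH$, in contrast, has only $\nnz(\bH)\le nm$ nonzero entries.

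Another line of work makes the evaluations cheaper. Random projections estimate many quadratic forms at once \cite{spielman}, and they have been used within greedy selection for graph Laplacians \cite{cfcc} and for column selection \cite{fornace}. Search structures have been used for a similar purpose \cite{qin}. Since these methods update their estimates after each selection, they incur a factor $k$ in the running time.

In this paper we avoid both the cost $m^2$ per sensor and the factor $k$. We work in exact arithmetic and bound the expected number of operations. For fixed $\epsilon$, with high probability, our algorithm attains
\begin{itemize}
\item the factor $(1-\epsilon)(1-e^{-1/c})$ in $\tO(\nnz(\bH)+m^\omega)$ operations on every instance, where $\omega$ is an exponent for matrix multiplication;
\item the factor $(1-\epsilon)(1-e^{-\gamma})$ in $\tO(\nnz(\bH)+m^2k^{(\omega-1)/2}+(k+m)m^{\omega-1})$ operations, up to logarithms of the signal-to-noise ratio (SNR);
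\item the factor $(1-\epsilon)(1-e^{-\gamma})$ in nearly linear time, without fast matrix multiplication, if a square root of the prior covariance is given and the joint SNR of any $k$ sensors is below a known constant.
\end{itemize}
Up to logarithmic factors, the first bound is the cost of reading $\bH$ and performing one dense covariance prediction of the filter. For dense $\bH$ and $n\ge m^{\omega-1}$, it improves on \cite{source} by a factor of $m$. The price is a polynomial dependence on $1/\epsilon$, where \cite{source} has a logarithmic one.

The algorithm scans sensors in random order and admits them without examining their current gains. At random moments, which become rarer as the scan proceeds, it estimates the gains of the waiting sensors and deletes the weak ones. We take decreasing thresholds from Badanidiyuru and Vondr\'ak \cite{bv}, and the alternation of random insertions with filtering from parallel submodular maximization \cite{brs,fmz}. Our schedule is related to the slowly growing sampling rates used for set cover in \cite{ddlm}. To our knowledge, the running times above are new, as are the two facts about the MSE on which they rest. First, all gains can be estimated from a few approximate state estimates, at a precision that is independent of conditioning (Theorem~\ref{thm:est}). Second, the gain of a sensor cannot fall much unless its innovation variance falls as well (Proposition~\ref{p:drift}). This takes the place of diminishing returns when only $\gamma$ is bounded.

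Section~\ref{sec:sys} sets up the problem, and Section~\ref{sec:gain} proves the two facts just mentioned. Section~\ref{sec:alg} contains the algorithm and the main theorem. Section~\ref{sec:cmp} compares running times, and Section~\ref{sec:concl} concludes.

We write matrices and vectors in bold, and $[n]=\{1,\dots,n\}$. The rows of $\bH$ are $\h_j^\top$, and $\bH_S$ consists of the rows indexed by $S$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\w\|_{\bF}^2=\w^\top\bF\w$. We fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $\cO(m^\omega)$ operations; one may take $\omega=2.372$ \cite{wxxz}. Inversion and Cholesky factorization then have the same cost \cite{bunch}. The notation $\tO$ hides factors polylogarithmic in $nm/(\epsilon\delta)$, where $\delta$ is the failure probability. In statements that use the parameters $\rho$ or $\Lambda$ of \eqref{eq:snr}, it also hides powers of $\log(2+\rho)$ or $\log(2+\Lambda)$.

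\section{System Model and Problem Formulation}\label{sec:sys}
We use the model of \cite{source},
\begin{align*}
\x(t+1)&=\mb A(t)\x(t)+\w(t),\\
\y(t)&=\bH(t)\x(t)+\mb v(t),
\end{align*}
with $\x(t)\in\mathbb R^m$ and $\y(t)\in\mathbb R^n$. The noises are independent, centered and Gaussian, with covariances $\mb Q(t)\succ\mb0$ and $\sigma^2\bI$. Fix a time $t$. Let $\bP=\bP_{t|t-1}\succ\mb0$ be the prediction error covariance, and put $\bH=\bH(t)/\sigma$. Zero rows are useless, so we assume that there are none; thus $n\le\nnz(\bH)$.

Polling a set $S\subseteq[n]$ yields the information matrix and error covariance
\[
\bF_S=\bP^{-1}+\bH_S^\top\bH_S,\qquad \bP_S=\bF_S^{-1}.
\]
The resulting error is $\mathrm{MSE}_S=\Tr\bP_S$, and the selection problem is
\begin{equation}\label{eq:problem}
\max_{|S|=k}f(S),\qquad f(S)=\Tr(\bP-\bP_S).
\end{equation}
Throughout, $O$ is an optimal set. Let $d_j(S)=1+\h_j^\top\bP_S\h_j$, which for $j\notin S$ is the innovation variance of sensor $j$. By the Sherman--Morrison formula \cite[Proposition 1]{source}, the marginal gain of $j\notin S$ is
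\begin{equation}\label{eq:gain}
f_j(S)=f(S\cup\{j\})-f(S)=\frac{\|\bP_S\h_j\|^2}{d_j(S)}>0 .
\end{equation}

Some results use known upper bounds on the SNR of one sensor or of $k$ sensors,
\begin{equation}\label{eq:snr}
\rho\ge\max_j\h_j^\top\bP\h_j,\qquad
\Lambda\ge\max_{|S|\le k}\|\bH_S\bP\bH_S^\top\|.
\end{equation}
One can always take $\rho=\Tr(\bP)\max_j\|\h_j\|^2$. We count operations on real numbers, including square roots and draws of uniform and Gaussian variables.

\section{Weak Submodularity and\\ Estimation of Marginal Gains}\label{sec:gain}
We begin with two standard measures of the distance of $f$ from submodularity.

\begin{definition}[\cite{source}]
The curvature $c$ is the least number $c\ge1$ such that $f_j(S')\le c\,f_j(S)$ whenever $S\subseteq S'$ and $j\notin S'$.
\end{definition}

\begin{definition}[\cite{das}]
The submodularity ratio $\gamma$ is the largest number $\gamma\le1$ such that, whenever $|S|,|S'|\le k$,
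\[
\gamma\big(f(S\cup S')-f(S)\big)\le\sum_{j\in S'\setminus S}f_j(S).
\]
\end{definition}

Adding the elements of $S'$ one at a time shows that $\gamma\ge1/c$. Convexity of $\bF\mapsto\Tr\bF^{-1}$ gives $f(S\cup S')-f(S)\le\sum_{j\in S'\setminus S}\|\bP_S\h_j\|^2$, so also $\gamma\ge1/(1+\rho)$; compare \cite{harshaw}. With $\mu=\max_jf(\{j\})$, we have
\begin{equation}\label{eq:mu}
f(O)/c\le\gamma f(O)\le k\mu .
\end{equation}

Our algorithm inspects different sensors at different moments. The next result relates such observations to the gains at a single moment. It uses the potential
\[
\Psi(S)=\sum_{j\in O}\ln d_j(S),
\]
which does not increase as $S$ grows and lies in $[0,k\ln(1+\rho)]$.

\begin{proposition}\label{p:drift}
Let a set grow from $X$ to $X'$ one sensor at a time, with $|X'|\le k$, and let $\Delta=f(X')-f(X)$. For each $j\in O\setminus X$, let $X_j$ be any set of this chain that does not contain $j$. Then
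\[
\Big(\sum_{j\in O\setminus X}f_j(X)\Big)^{1/2}\le
\Big(\sum_{j\in O\setminus X}f_j(X_j)\Big)^{1/2}+\sqrt{\Delta\Gamma},
\]
where $\Gamma=\min\{\Psi(X)-\Psi(X'),\ \Lambda\log_2^2(2k)\}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

We next estimate the gains without forming $\bP_S$. For $\y\in\mathbb R^{|S|}$, consider
\[
J_{\y}(\w)=\|\y-\bH_S\w\|^2+\w^\top\bP^{-1}\w .
\]
Let $\mb M_S=\bI+\bH_S\bP\bH_S^\top$, and let $\mb K_S=\bP\bH_S^\top\mb M_S^{-1}$ be the Kalman gain. Completing the square gives
\begin{equation}\label{eq:J}
J_{\y}(\w)=J^*_{\y}+\|\w-\mb K_S\y\|_{\bF_S}^2,\quad J^*_{\y}=\y^\top\mb M_S^{-1}\y .
\end{equation}
A \emph{$\zeta$-solve} returns a vector $\hat\w(\y)$ with $J_{\y}(\hat\w(\y))\le(1+\zeta)J_{\y}^*$, together with this value of $J_{\y}$.

Write $\bP=\bL\bL^\top$ with $\bL$ square. For $a=1,\dots,r$, draw independent standard Gaussian vectors $\g_a,\g_a'\in\mathbb R^m$ and $\mb v_a\in\mathbb R^{|S|}$, and compute
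\begin{align*}
\y_a&=\bH_S\bP\g_a, & \hat{\mb u}_a&=\bP\g_a-\hat\w(\y_a),\\
\y'_a&=\bH_S\bL\g'_a+\mb v_a, & \hat{\mb e}_a&=\bL\g'_a-\hat\w(\y'_a).
\end{align*}
The second line is the perturbed-observation update of ensemble filtering \cite{burgers}. We call $\hat{\mb u}_a$ and $\hat{\mb e}_a$ \emph{probes}, and define
\begin{align}
\hat f_j(S)&=\frac{\frac1r\sum_a(\h_j^\top\hat{\mb u}_a)^2}{1+\frac1r\sum_a(\h_j^\top\hat{\mb e}_a)^2},\label{eq:est}\\
\hat f(S)&=\frac1r\sum_aJ_{\y_a}(\hat\w(\y_a)).\nonumber
\end{align}
Given the probes, one gain estimate costs $\cO(r\nnz(\h_j))$ operations. The analysis uses the following known bound.

\begin{lemma}[\cite{roosta}]\label{lem:trace}
Let $\mb A\succeq\mb0$, let $0<\xi<1$, and let $\g_1,\dots,\g_r$ be independent standard Gaussian vectors. Then $\frac1r\sum_a\g_a^\top\mb A\g_a$ lies within $(1\pm\xi)\Tr\mb A$ with probability at least $1-2e^{-r\xi^2/8}$.
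\end{lemma}

\begin{theorem}\label{thm:est}
Let $|S|\le k$, $0<\xi\le1/8$, $\zeta=\xi^2/(32k^2)$, and $r=\lceil8\xi^{-2}\ln((4n+4)/\delta_0)\rceil$. With probability at least $1-\delta_0$, every $j\notin S$ satisfies
\begin{equation}\label{eq:acc}
\Big|\sqrt{\hat f_j(S)}-\sqrt{f_j(S)}\Big|\le4\xi\sqrt{f_j(S)}+\frac\xi k\sqrt{\frac{f(S)}8},
\end{equation}
and moreover $(1-\xi)f(S)\le\hat f(S)\le(1+2\xi)f(S)$.
\end{theorem}
\begin{proof}
Put $\tau_j=\h_j^\top\bP_S\h_j$. Exact solves would give the probes $\mb u_a=\bP_S\g_a$ and $\mb e_a\sim\mathcal N(\mb0,\bP_S)$. By \eqref{eq:J}, $J^*_{\y_a}=\g_a^\top(\bP-\bP_S)\g_a$, and also $\y_a'\sim\mathcal N(\mb0,\mb M_S)$. Hence
\[
(\h_j^\top\mb u_a)^2,\quad(\h_j^\top\mb e_a)^2,\quad J^*_{\y_a},\quad J^*_{\y'_a}
\]
are positive semidefinite forms in standard Gaussian vectors. Their means are $\|\bP_S\h_j\|^2$, $\tau_j$, $f(S)$ and $|S|$, respectively. There are at most $2n+2$ such forms. By Lemma~\ref{lem:trace}, with probability at least $1-\delta_0$, the average of each over $a$ is within a factor $1\pm\xi$ of its mean. Assume this event. The claim on $\hat f(S)$ follows from $(1+\xi)(1+\zeta)\le1+2\xi$.

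The Cauchy--Schwarz inequality and \eqref{eq:J} give
\[
\big(\h_j^\top(\hat\w(\y)-\mb K_S\y)\big)^2\le\tau_j\,\zeta J^*_{\y}.
\]
Write \eqref{eq:est} as $p_j^2/(1+q_j^2)$ with $p_j,q_j\ge0$. By the triangle inequality in $\mathbb R^r$,
\begin{align*}
\big|p_j-\|\bP_S\h_j\|\big|&\le\xi\|\bP_S\h_j\|+\sqrt{2\zeta\tau_jf(S)},\\
\big|q_j-\sqrt{\tau_j}\big|&\le\xi\sqrt{\tau_j}+\sqrt{2\zeta\tau_jk}\le2\xi\sqrt{\tau_j}.
\end{align*}
So $(1+q_j^2)^{1/2}$ is within a factor $1\pm2\xi$ of $d_j(S)^{1/2}$. Dividing, and using $\tau_j\le d_j(S)$, we bound the left side of \eqref{eq:acc} by
\[
\frac{3\xi\sqrt{f_j(S)}+\sqrt{2\zeta f(S)}}{1-2\xi}\le4\xi\sqrt{f_j(S)}+2\sqrt{\zeta f(S)}.
\]
This equals the right side of \eqref{eq:acc}.
\end{proof}

\textit{Remark 1:} The additive error in \eqref{eq:acc} scales with the reduction $f(S)$ already achieved, rather than with $\Tr\bP$. This is why no condition number enters $\zeta$. If a square factor $\bP_S=\bL_S\bL_S^\top$ is available, one may instead use the exact probes $\bL_S\bL_S^\top\g_a$ and $\bL_S\g'_a$, and compute $f(S)$ exactly, each in $\cO(m^2)$ operations. The same proof then gives \eqref{eq:acc}.

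The linear algebra that we need is standard.

\begin{proposition}\label{p:solve}
Let $|S|\le k$ and $0<\zeta,\delta'\le1/2$.
\begin{enumerate}
\item[(i)] A $\zeta$-solve with failure probability $\delta'$ takes $(\nnz(\bH)+m^\omega)\,\mathrm{polylog}(m/(\zeta\delta'))$ operations.
\item[(ii)] Given $\bL$ and $\Lambda$, a $\zeta$-solve takes $\cO(\sqrt{1+\Lambda}\,\log\frac{1+\Lambda}{\zeta})$ iterations of cost $\cO(\nnz(\bH)+\nnz(\bL))$ each.
\item[(iii)] When $b$ sensors are added to $S$, a square factor of $\bP_S$ can be updated in $\cO(m^2b^{\omega-2}+bm^{\omega-1})$ operations.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:solve}.
\end{proof}

\section{Randomized Threshold Sensor Selection}\label{sec:alg}
\begin{algorithm}[t]
\caption{Randomized Threshold Sensor Selection}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bP$, $\bH$, $k$, and parameters $\eta$, $N$, $T$, $s$.
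\STATE Compute $\hat f_j(\emptyset)$ for all $j$. Let $\theta_0$ be the largest estimate, attained at $j_0$, and set $S=\{j_0\}$.
\FOR{phase $l=1,\dots,N$}
\STATE $\theta_l=\theta_{l-1}/(1+\eta)$.
\FOR{pass $1,\dots,T$}
\STATE Draw $j_1,\dots,j_s$ from $[n]$, uniformly without replacement. Set $U=\{j_1,\dots,j_s\}\setminus S$.
\FOR{step $i=1,\dots,s$}
\STATE If $|S|=k$, return $S$.
\STATE With probability $\pi_i=1/(1+\eta(i-1))$, \emph{refresh}: draw new probes for $S$ and delete from $U$ every $j$ with $\hat f_j(S)<\theta_l$.
\STATE If $j_i\in U$, move $j_i$ from $U$ to $S$.
\ENDFOR
\ENDFOR
\ENDFOR
\RETURN $S$, padded arbitrarily to size $k$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} lowers a threshold in $N$ phases. Each phase makes $T$ passes, and each pass scans $s$ random sensors. Linear algebra is performed only at refreshes, and the expected number of these in a pass is at most
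\begin{equation}\label{eq:heads}
\sum_{i=1}^s\pi_i\le1+\eta^{-1}\ln(1+n).
\end{equation}

Given $\epsilon,\delta\in(0,1)$, set
\[
\eta=\frac{\epsilon}{16},\quad N=\lceil\log_{1+\eta}(4k)\rceil,\quad W=6+2\ln(8N).
\]
We consider three settings of the number of passes:
\begin{align*}
\text{(A)}\quad&T=1,\\
\text{(B)}\quad&T=\big\lceil3W/\eta+5\sqrt{k\ln(1+\rho)}/\eta\big\rceil,\\
\text{(C)}\quad&T=\big\lceil3W/\eta+6\Lambda\log_2^2(2k)/\eta^2\big\rceil .
\end{align*}
In (A) we take $s=n$. In (B) and (C) we take $s=\lceil3nW/(\eta T)\rceil\le n$. The \emph{full scheme} runs Algorithm~\ref{alg} independently $R=\lceil\log_2(2/\delta)\rceil$ times and keeps the output with the largest $\hat f(S)$. Every call to Theorem~\ref{thm:est} uses new randomness, with $\xi=\eta/20$ and $\delta_0=\delta/(8R(NTn+1))$.

\subsection{Performance Analysis of the Proposed Scheme}
Call an initial estimate \emph{correct} if
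\[
(1-\eta)\hat f_j(\emptyset)\le f_j(\emptyset)\le(1+\eta)\hat f_j(\emptyset).
\]
Call an estimate made in phase $l$ \emph{correct} if both of the following implications hold:
\begin{equation}\label{eq:correct}
\begin{aligned}
f_j(S)<(1-\eta)\theta_l\ &\Longrightarrow\ \hat f_j(S)<\theta_l,\\
f_j(S)>(1+\eta)\theta_l\ &\Longrightarrow\ \hat f_j(S)\ge\theta_l .
\end{aligned}
\end{equation}
An \emph{ideal run} is a run in which every incorrect estimate is replaced by the true gain. It is used only in the analysis. In an ideal run,
\begin{equation}\label{eq:init}
f(\{j_0\})\ge(1-\eta)\theta_0,\qquad\mu\le(1+\eta)\theta_0 .
\end{equation}
An insertion in phase $l$ is \emph{bad} if its true gain is below $(1-\eta)\theta_l$. Let $S^{(l)}$ be the set at the end of phase $l$, with $S^{(0)}=\{j_0\}$. Put $\bar\gamma=1/c$ in setting (A), and $\bar\gamma=\gamma$ in settings (B) and (C).

The main theorem rests on two lemmas. The first shows that unexamined insertions are rarely bad. The second shows that, once a phase is complete, its threshold bounds the remaining distance to the optimum.

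\begin{lemma}\label{lem:bad}
In an ideal run, the expected number of bad insertions is at most $\eta k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bad}.
\end{proof}

\begin{lemma}\label{lem:cert}
With probability at least $7/8$, an ideal run either reaches a set of value greater than $\bar\gamma f(O)$, or satisfies
\begin{equation}\label{eq:cert}
\bar\gamma\big(f(O)-f(S^{(l)})\big)\le(1+\eta)^5k\theta_l
\end{equation}
for $l=0$ and for every completed phase $l$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$. On every instance of \eqref{eq:problem}, the full scheme returns a set $S$ of $k$ sensors such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
f(S)\ge(1-\epsilon)\big(1-e^{-\bar\gamma}\big)f(O).
\end{equation}
Its expected number of arithmetic operations is as follows.
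\begin{enumerate}
\item[(a)] In setting (A), where $\bar\gamma=1/c$, it is
\[
\tO\big(\epsilon^{-4}(\nnz(\bH)+m^\omega)\big).
\]
\item[(b)] In setting (B), where $\bar\gamma=\gamma$ and $\rho$ is given, it is
\[
\tO\big(\epsilon^{-5}(\nnz(\bH)+m^2k^{\frac{\omega-1}2})+(k+m)m^{\omega-1}\big).
\]
\item[(c)] In setting (C), where $\bar\gamma=\gamma$ and both $\Lambda$ and a square factor $\bL$ of $\bP$ are given, it is
\[
\tO\big(\epsilon^{-6}(1+\Lambda)^{3/2}(\nnz(\bH)+\nnz(\bL))\big).
\]
\end{enumerate}
The scheme does not need to know $c$ or $\gamma$.
\end{theorem}
\begin{proof}
Call a run \emph{successful} if its output has value at least $(1-15\eta)(1-e^{-\bar\gamma})f(O)$. Since $1-e^{-\bar\gamma}\le\bar\gamma$, any run that reaches the value $\bar\gamma f(O)$ is successful.

\emph{Ideal runs.} By Lemma~\ref{lem:bad} and Markov's inequality, there are at most $8\eta k$ bad insertions with probability at least $7/8$. With probability at least $3/4$, this event and that of Lemma~\ref{lem:cert} both hold. We show that the run is then successful. We may assume the second alternative of Lemma~\ref{lem:cert}. Let $S$ be the final set before padding.

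Suppose that $|S|=k$. Consider an insertion in phase $l$ that is not bad, made into a set $X\supseteq S^{(l-1)}$. By \eqref{eq:cert} for $l-1$, its gain is at least
\[
\frac{1-\eta}{1+\eta}\,\theta_{l-1}\ge(1-7\eta)\frac{\bar\gamma}k\big(f(O)-f(X)\big).
\]
By \eqref{eq:mu} and \eqref{eq:init}, the gain of $j_0$ is also at least the right side, with $X=\emptyset$. So at least $(1-8\eta)k$ insertions multiply the nonnegative gap $f(O)-f(X)$ by at most $1-(1-7\eta)\bar\gamma/k$, and no insertion increases it. Hence
\[
f(S)\ge\big(1-e^{-(1-15\eta)\bar\gamma}\big)f(O),
\]
and the run is successful by concavity of $1-e^{-x}$.

Suppose that $|S|<k$. Then all phases were completed. Since $k\theta_N\le\theta_0/4$, \eqref{eq:cert} and \eqref{eq:init} give
\[
\bar\gamma\big(f(O)-f(S)\big)\le\frac{(1+\eta)^5}{4(1-\eta)}f(S)\le\frac12f(S).
\]
Thus $f(S)/f(O)\ge1-1/(1+2\bar\gamma)\ge1-e^{-\bar\gamma}$, because $e^x\le1+2x$ on $[0,1]$.

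\emph{Actual runs.} Couple an actual run with an ideal run through the same random choices. Give each randomized solve the failure probability $\delta_0/(2r)$, so that a call to Theorem~\ref{thm:est} fails with probability at most $2\delta_0$. The ideal run makes at most $NTn+1$ calls. With probability at least $3/4$, all of them satisfy \eqref{eq:acc} before any replacement. Assume that they do.

The initial estimates are then correct, since $f(\emptyset)=0$ and $4\xi=\eta/5$. By \eqref{eq:init}, every threshold satisfies
\[
\theta_l\ge\frac{\theta_0}{4k(1+\eta)}\ge\frac{\mu}{8k}.
\]
As long as $f(S)\le k\mu$, the last term of \eqref{eq:acc} is therefore at most $\xi\sqrt{\theta_l}$. Then \eqref{eq:correct} holds, because
\begin{align*}
(1+4\xi)\sqrt{1-\eta}+\xi&\le1-\eta/2+5\xi<1,\\
(1-4\xi)\sqrt{1+\eta}-\xi&\ge1+2\eta/5-7\xi>1 .
\end{align*}
So the two runs agree to the end, or else until $f(S)>k\mu$. In the latter case the actual run is successful by \eqref{eq:mu}. It follows that an actual run is successful with probability at least $1/2$.

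Some run among the $R$ is thus successful with probability at least $1-\delta/2$. The $R$ final estimates are all accurate with probability at least $1-2R\delta_0\ge1-\delta/2$. The selected output then has at least $(1-\xi)/(1+2\xi)\ge1-\eta$ times the best value. Since $(1-\eta)(1-15\eta)\ge1-\epsilon$, this proves \eqref{eq:main}.

\emph{Running time.} Consider one run, and let $Q$ count its calls to Theorem~\ref{thm:est}, including the initial and final ones. We have $N=\tO(\epsilon^{-1})$ and $r=\tO(\epsilon^{-2})$, and \eqref{eq:heads} gives $\E Q=\tO(\epsilon^{-2}T)$. A call needs $2r$ solves and $\cO(r(\nnz(\bH)+\nnz(\bL)))$ further operations. In (A) and (B), $\bL$ is computed once in $\cO(m^\omega)$ operations. Parts (a) and (c) now follow from parts (i) and (ii) of Proposition~\ref{p:solve}.

In (B) we use the exact probes of Remark~1, and $\E Q=\tO(\epsilon^{-3}\sqrt k)$. The refresh coins of a pass can be tossed in advance, independently of its sample. The sampled rows have $(s/n)\nnz(\bH)$ nonzero entries on average, and $Ts/n\le3W/\eta+T/n=\tO(\epsilon^{-1})$. Hence evaluating \eqref{eq:est} costs $\tO(\epsilon^{-5}\nnz(\bH))$ in expectation. Drawing the probes costs $\cO(Qrm^2)$, which has expectation $\tO(\epsilon^{-5}m^2\sqrt k)$.

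Finally, we update $\bL_S$ only at the calls. The numbers of sensors added between calls sum to at most $k$. By Proposition~\ref{p:solve}(iii) and concavity, the updates cost
\[
\cO\big(m^2Q^{3-\omega}k^{\omega-2}+km^{\omega-1}\big).
\]
By Jensen's inequality the first term has expectation $\tO(\epsilon^{-3}m^2k^{(\omega-1)/2})$. This proves (b).
\end{proof}

Substituting $f(S)=\Tr\bP-\mathrm{MSE}_S$ gives the corresponding bound on the estimation error.

\begin{corollary}
In each case of Theorem~\ref{thm:main}, let $\alpha=(1-\epsilon)(1-e^{-\bar\gamma})$. With probability at least $1-\delta$,
\[
\mathrm{MSE}_S\le\alpha\,\mathrm{MSE}_O+(1-\alpha)\Tr\bP_{t|t-1}.
\]
\end{corollary}

\textit{Remark 2:} Taking expectations in case (a) gives the factor $1-e^{-1/c}-(\epsilon+\delta)/c$. This is the bound of \cite[Theorem 2]{source} when $\epsilon+\delta$ is set to the quantity $\epsilon^\beta$ used there. The high-probability result \cite[Theorem 3]{source} assumes that the losses of different iterations are independent. Theorem~\ref{thm:main} needs no such assumption.

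\textit{Remark 3:} Suppose that the rows of $\bH(t)$ are independent $\mathcal N(\mb0,\bI/m)$ vectors, as in \cite{source}. A $k\times m$ standard Gaussian matrix has norm above $\sqrt m+\sqrt k+x$ with probability at most $e^{-x^2/2}$ \cite{davidson}. Take $x=2\sqrt{k\ln n}$ and a union bound over the sets of size $k$. With probability at least $1-n^{-k}$, \eqref{eq:snr} holds with
\[
\Lambda=\cO\Big(\frac{\|\bP\|}{\sigma^2}\Big(1+\frac{k\ln n}m\Big)\Big).
\]
So case (c) runs in nearly linear time when $k=\cO(m)$ and $\|\bP\|/\sigma^2$ is bounded, whatever the condition number of $\bP$.

\section{Comparison of Running Times}\label{sec:cmp}
Table~\ref{tab} lists the bounds at fixed accuracy. A further natural baseline is to supply the method of \cite{source} with the estimates \eqref{eq:est}. It would need new probes after each of the $k$ selections, for a total of $\tO(\nnz(\bH)+km^2+m^\omega)$ operations. Case (a) removes the term $km^2$, and case (b) lowers it polynomially. These comparisons are asymptotic. We report no experiments and have not optimized constants.

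\begin{table}[t]
\centering
\caption{Operation counts at fixed accuracy, without logarithmic factors, for $\omega=2.372$. The last row needs $\bL$ and $\Lambda$ as input.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|}
\hline
Method & $\bar\gamma$ & Operations\\ \hline
Greedy, using \eqref{eq:gain} directly & $\gamma$ & $nkm^2$\\
Randomized greedy \cite{source} & $1/c$ & $nm^2$\\
Randomized greedy \cite{khanna,harshaw} & $\gamma$ & $nm^2$\\ \hline
Theorem~\ref{thm:main}(a) & $1/c$ & $\nnz(\bH)+m^{2.372}$\\
Theorem~\ref{thm:main}(b) & $\gamma$ & $\nnz(\bH)+m^2k^{0.686}$\\
 & & $\quad+\,(k+m)m^{1.372}$\\
Theorem~\ref{thm:main}(c), $\Lambda=\cO(1)$ & $\gamma$ & $\nnz(\bH)+\nnz(\bL)$\\ \hline
\end{tabular}
\end{table}

For dense networks the term $\nnz(\bH)=nm$ cannot be avoided.

\begin{proposition}\label{p:lower}
Let $k\le n/4$ and $\alpha>0$. Suppose that an algorithm achieves $f(S)\ge\alpha f(O)$ with probability at least $1/2$ on all instances with $\bP=\bI$, $\nnz(\bH)=nm$ and $c\le2$. Then it reads at least $nm/4$ entries of $\bH$ in the worst case.
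\end{proposition}
\begin{proof}
Let all entries of $\bH$ equal $a^2$, except for one uniformly random entry, which equals $a$. As $a\to0$, we have $\bP_S\to\bI$ and $f_j(S)=(1+o(1))\|\h_j\|^2$ for all $S$ and $j\notin S$. For small $a>0$, therefore, $c\le2$, and only sets containing the special row reach $\alpha f(O)$. Until it reads the special entry, the algorithm behaves as it does on the constant matrix. With at most $q$ reads, it outputs the special row with probability at most $q/(nm)+k/n$. Hence $q\ge nm/4$.
\end{proof}

A bound on expected time can be turned into a worst-case bound, at a small constant loss in success probability, by stopping long runs. Thus, at fixed accuracy, Theorem~\ref{thm:main}(a) is optimal up to logarithmic factors for dense $\bH$ with $n\ge m^{\omega-1}$ and $k\le n/4$.

\section{Conclusion}\label{sec:concl}
We showed that, at fixed accuracy and in exact arithmetic, the curvature guarantee of randomized greedy sensor selection can be obtained in $\tO(\nnz(\bH)+m^\omega)$ expected operations. The guarantee in terms of the submodularity ratio can be obtained with the same leading term and a larger additive term that depends on $k$. We do not know whether that additive term can be reduced to $m^\omega$. It also remains open whether our bounds can be achieved with a logarithmic dependence on $1/\epsilon$.

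\appendices
\section{Proof of Proposition~\ref{p:drift}}\label{app:drift}
Let $\bE_j=\bP_X-\bP_{X_j}$. Since $d_j(X_j)\le d_j(X)$, \eqref{eq:gain} and the triangle inequality give
\[
\sqrt{f_j(X)}\le\sqrt{f_j(X_j)}+\frac{\|\bE_j\h_j\|}{\sqrt{d_j(X)}}.
\]
By Minkowski's inequality, it suffices to prove
\begin{equation}\label{eq:drift}
\sum_{j\in O\setminus X}\frac{\|\bE_j\h_j\|^2}{d_j(X)}\le\Delta\Gamma .
\end{equation}

We have $\mb0\preceq\bE_j\preceq\bP_X-\bP_{X'}$, and the last matrix has trace $\Delta$. Therefore
\[
\|\bE_j\h_j\|^2\le\|\bE_j\|\,\h_j^\top\bE_j\h_j\le\Delta\big(d_j(X)-d_j(X')\big).
\]
Divide by $d_j(X)$, use $1-1/x\le\ln x$, and sum over $j$. This bounds the left side of \eqref{eq:drift} by $\Delta(\Psi(X)-\Psi(X'))$.

The other bound uses the dyadic decomposition of Rademacher and Menshov. Write the chain as $Y_0\subset\dots\subset Y_b$, with $b\le k$. For each dyadic interval $I=(i2^a,(i+1)2^a]\subseteq(0,b]$, where $i,a\ge0$ are integers, put
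\[
\bE_I=\bP_{Y_{i2^a}}-\bP_{Y_{(i+1)2^a}} .
\]
There are at most $\nu=\log_2(2k)$ different lengths. The intervals of one length are disjoint, so $\sum_I\Tr\bE_I\le\nu\Delta$. Since $\mb0\preceq\bE_I\preceq\bP$,
\[
\sum_{j\in O}\|\bE_I\h_j\|^2\le\|\bH_O\bE_I^{1/2}\|^2\Tr\bE_I\le\Lambda\Tr\bE_I .
\]
Each $\bE_j$ is a sum of at most $\nu$ distinct matrices $\bE_I$, whence $\|\bE_j\h_j\|^2\le\nu\sum_I\|\bE_I\h_j\|^2$. As $d_j(X)\ge1$, the left side of \eqref{eq:drift} is at most $\nu^2\Lambda\Delta$.

\section{Proof of Proposition~\ref{p:solve}}\label{app:solve}
(i) We follow the sketch-and-precondition method \cite{cw,nn}. In $\cO(m^\omega)$ operations, compute $\bL$ and $\bL^{-1}$, and set
\[
\mb B=\begin{bmatrix}\bH_S\\ \bL^{-1}\end{bmatrix},\qquad
\mb b=\begin{bmatrix}\y\\ \mb0\end{bmatrix}.
\]
Then $J_{\y}(\w)=\|\mb B\w-\mb b\|^2$ and $\mb B^\top\mb B=\bF_S$. Nelson and Nguyen \cite{nn} give a random matrix $\mb\Phi$ with $m\,\mathrm{polylog}(m/\delta')$ rows and $\mathrm{polylog}(m/\delta')$ nonzero entries per column that has the following property. For any fixed subspace of dimension at most $m+1$, with probability at least $1-\delta'$, all of its vectors $\mb z$ satisfy
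\[
\tfrac23\|\mb z\|^2\le\|\mb\Phi\mb z\|^2\le\tfrac43\|\mb z\|^2 .
\]
Apply this to the span of $\mb b$ and the columns of $\mb B$. Within the stated time we can form and invert $\mb G=(\mb\Phi\mb B)^\top\mb\Phi\mb B$, and find the minimizer $\w_0$ of $\|\mb\Phi(\mb B\w-\mb b)\|$. It satisfies $J_{\y}(\w_0)\le2J^*_{\y}$. The matrix $\mb G^{-1}\bF_S$ is self-adjoint for the inner product defined by $\bF_S$, with eigenvalues in $[3/4,3/2]$. Each iteration
\[
\w\leftarrow\w-\mb G^{-1}\mb B^\top(\mb B\w-\mb b)
\]
therefore at least halves $\|\w-\mb K_S\y\|_{\bF_S}$, at cost $\cO(\nnz(\bH)+m^2)$. By \eqref{eq:J}, $\lceil\log_4(1/\zeta)\rceil$ iterations suffice.

(ii) Put $\w=\bL\mb z$, so that $J_{\y}=\|\y-\bH_S\bL\mb z\|^2+\|\mb z\|^2$. This quadratic has condition number at most $1+\Lambda$. Its value at $\mb z=\mb0$ is $\|\y\|^2\le(1+\Lambda)J^*_{\y}$. After $i$ conjugate gradient iterations, the initial suboptimality is multiplied by at most $4e^{-4i/\sqrt{1+\Lambda}}$ \cite{saad}, which gives the claim.

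(iii) We use the square-root update of Andrews \cite{andrews}. Suppose first that the set $S'$ of new sensors has size $b\le m$. Let $\mb V=\bH_{S'}\bL_S$, and let $\mb C\mb C^\top=\bI+\mb V\mb V^\top$ be the Cholesky factorization. Put $\mb D=\mb C^{-\top}(\mb C+\bI)^{-1}$. The identity
\[
\mb D^{-1}+\mb D^{-\top}-\mb V\mb V^\top=(\mb C+\bI)(\mb C+\bI)^\top
\]
gives $\mb D+\mb D^\top-\mb D\mb V\mb V^\top\mb D^\top=(\mb C\mb C^\top)^{-1}$. By the Woodbury formula, $\bL_S-\bL_S\mb V^\top\mb D\mb V$ is then a square factor of $\bP_{S\cup S'}$. Working with $b\times b$ blocks, we compute it in $\cO((m/b)^2b^\omega)$ operations. If $b>m$, split $S'$ into $\lceil b/m\rceil$ groups of size at most $m$, each of which costs $\cO(m^\omega)$.

\section{Proof of Lemma~\ref{lem:bad}}\label{app:bad}
We first describe a pass in an equivalent way. At its start, declare every sensor outside $S$ \emph{live}, whether sampled or not. A refresh deletes every live sensor whose estimate is below the threshold. The index $j_i$ is revealed only after the possible refresh of step $i$. If it is live, it is inserted and ceases to be live. This produces the same sets $S$ as Algorithm~\ref{alg}. Given the past, $j_i$ is uniform on the $n_i=n-i+1$ unrevealed indices, and these include all live sensors.

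Fix a pass, with threshold $\theta$. Let $U_i^-$ and $U_i$ be the live sets just before and just after the possible refresh of step $i$. Both are taken to be empty if the algorithm has returned. The probability of an insertion at step $i$ is
\[
x_i=\E|U_i|/n_i .
\]
For $i\ge2$ we have $U_i^-\subseteq U_{i-1}\setminus\{j_{i-1}\}$, and so
\[
\frac{\E|U_i^-|}{n_i}\le\frac{\E|U_{i-1}|}{n_i}\Big(1-\frac1{n_{i-1}}\Big)=x_{i-1}.
\]
Let $B_i$ be the set of sensors in $U_i^-$ whose current gain is below $(1-\eta)\theta$, and put $b_i=\E|B_i|/n_i$. The refresh coin is independent of $B_i$, and by \eqref{eq:correct} a refresh deletes all of $B_i$. Hence $x_i\le x_{i-1}-\pi_ib_i$ for $i\ge2$.

A bad insertion occurs at step $i$ exactly when there is no refresh and $j_i\in B_i$. This is impossible for $i=1$, since $\pi_1=1$. For $i\ge2$ its probability is
\[
(1-\pi_i)b_i=\eta(i-1)\pi_ib_i\le\eta(i-1)(x_{i-1}-x_i).
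\]
Summation by parts gives $\sum_{i=2}^s(i-1)(x_{i-1}-x_i)\le\sum_{i=1}^sx_i$. So the expected number of bad insertions in the pass is at most $\eta$ times its expected number of insertions. Summing over all passes proves the lemma, since there are at most $k$ insertions in total.

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
For $l=0$, \eqref{eq:cert} follows from \eqref{eq:mu} and \eqref{eq:init}. We keep the description of a pass from Appendix~\ref{app:bad}.

\emph{Setting (A).} A completed pass reveals all $n$ sensors. So each $j\notin S^{(l)}$ was deleted during phase $l$, at some set $X_j\subseteq S^{(l)}$. By \eqref{eq:correct}, $f_j(X_j)\le(1+\eta)\theta_l$. Add the elements of $O\setminus S^{(l)}$ to $S^{(l)}$ one at a time. Each element $j$ gains at most $c\,f_j(X_j)$, and hence $f(O)-f(S^{(l)})\le c(1+\eta)k\theta_l$. Thus \eqref{eq:cert} holds surely.

\emph{Settings (B) and (C).} Fix a phase $l$ and write $\theta=\theta_l$. Call a step of this phase \emph{early} if it is executed and its current set $S$ satisfies $f(S)\le f(S^{(l-1)})+2k\theta$. For each step, define
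\[
Z=\min\{1,\ f_j(S)/(k\theta)\}
\]
if the step is early and inserts a sensor $j$, and $Z=0$ otherwise. The early insertions other than the last gain at most $2k\theta$ together. So $\sum Z\le3$, where the sum runs over the steps of the phase.

Let $\bar Z$ be the conditional expectation of $Z$ just before the index of the step is revealed. Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional expectation of $e^{\bar Z/2-Z}$ is at most one. Hence $\E\exp(\sum(\bar Z/2-Z))\le1$, and Markov's inequality gives
\[
\Pr\Big\{\sum\bar Z>W\Big\}\le e^{3-W/2}=\frac1{8N}.
\]
With probability at least $7/8$, then, $\sum\bar Z\le W$ in every phase. Assume this, and assume that the run never exceeds the value $\gamma f(O)$. We prove \eqref{eq:cert} by induction on the completed phases.

Phase $l$ gains at most $2k\theta$. Otherwise \eqref{eq:cert} for $l-1$ and $(1+\eta)^6\le2$ would give
\[
f(S^{(l)})>f(S^{(l-1)})+\gamma\big(f(O)-f(S^{(l-1)})\big)\ge\gamma f(O).
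\]
So all steps of the phase are early. At step $i$ of any pass, with current set $S$, we therefore have $\bar Z\ge V_i/n$, where
\[
V_i=\sum_{j\in U_i}\min\{1,\ f_j(S)/(k\theta)\}.
\]

To a pass that starts at $X$ and ends at $X'$, attach the three nonnegative numbers
\[
\Delta=f(X')-f(X),\qquad\Psi(X)-\Psi(X'),\qquad\min_{i\le s}V_i .
\]
Over the $T$ passes of the phase, their sums are at most $2k\theta$, $k\ln(1+\rho)$ and $nW/s$, respectively. Divide each number by its bound and add the three quotients. For some pass the result is at most $3/T$. For that pass,
\[
\Delta\le\frac{6k\theta}T\le\eta k\theta,\qquad\Psi(X)-\Psi(X')\le\frac{3k\ln(1+\rho)}T,
\]
and some step $i$ has $V_i\le3nW/(sT)\le\eta$. The choice of $T$ gives $\Delta\Gamma\le\eta^2k\theta$, through the first term of $\Gamma$ in (B) and through the second in (C).

Now look at this pass just before $j_i$ is revealed. Each $j\in O\setminus X$ is of one of three kinds.
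\begin{itemize}
\item It has been inserted. Let $X_j$ be the set just before its insertion. These gains $f_j(X_j)$ sum to at most $\Delta\le\eta k\theta$.
\item It has been deleted. Let $X_j$ be the set at that refresh. Each such gain is at most $(1+\eta)\theta$.
\item It is live. Let $X_j$ be the current set. Since $V_i<1$, no term of $V_i$ is truncated, so these gains sum to at most $\eta k\theta$.
\end{itemize}
Altogether, $\sum_{j\in O\setminus X}f_j(X_j)\le(1+3\eta)k\theta$. Proposition~\ref{p:drift} yields
\[
\sum_{j\in O\setminus X}f_j(X)\le\big(\sqrt{1+3\eta}+\eta\big)^2k\theta\le(1+\eta)^5k\theta .
\]
By the definition of $\gamma$ and monotonicity, the left side is at least $\gamma(f(O\cup X)-f(X))\ge\gamma(f(O)-f(S^{(l)}))$. This proves \eqref{eq:cert}.

\end{document}
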